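# Spiking Networks Implicitly Minimize the $\ell_1$ Norm at Rate $1/t$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chou, Chung and Lu proved that, under regularity conditions, an integrate-and-fire network solves $\ell_1$ minimization to accuracy $\epsilon$ in time $O(1/\epsilon^2)$. They asked whether their bounds can be sharpened. We determine the rate on every instance, with no regularity conditions. If the spike strength is below a level depending only on the matrix, the $\ell_1$ norm of the firing rates never exceeds the optimum. The residual at time $t$ is at most $2R/t$, and is at least $R/(2t)$ outside a finite amount of time, where $R$ is the least norm of a dual solution. We also prove an $O(1/t)$ rate for linear programs and for convex quadratic programs over the orthant, including the spiking Lasso network of Tang, Lin and Davies. The proofs treat the network as gradient descent on a hinge loss with a rising threshold.

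## 1 Introduction

An integrate-and-fire network with connectivity $A^\top A$, input $c$ and spike strength $\alpha$ has potentials

$$u(t)=tc-\alpha A^\top A\,N(t).\tag{1}$$

Here $N_i(t)$ counts the spikes of neuron $i$, which fires when $u_i$ reaches a threshold $\theta_i$. Following Barrett et al. (2013), one expects the firing rates $x(t)=\alpha N(t)/t$ to solve

$$\min_{x\ge0}\ \tfrac12\|Ax\|^2-\langle c,x\rangle.\tag{2}$$

The input $c=A^\top b$ gives non-negative least squares, and $c=A^\top b-\lambda\mathbf 1$ gives the non-negative Lasso. When $Ax=b$ has many non-negative solutions, the network with $c=A^\top b$ and $\theta=\mathbf 1$ shows an implicit bias. Without any penalty term, it tends to solve the basis pursuit problem

$$\mathrm{OPT}=\min\{\|x\|_1:\ Ax=b,\ x\ge0\}.\tag{3}$$

This paper determines how fast it does so.

The closest earlier work is by Chou et al. (2019). They assume regularity conditions on $A$ and a spike strength below a level depending on $A$. They prove that accuracy $\epsilon$ is reached in time $O(1/\epsilon)$ for least squares and $O(1/\epsilon^2)$ for $\ell_1$ minimization, and they leave sharper bounds as an open problem. Tang et al. (2017) prove that an inhibitory network converges to the Lasso solution when that solution is unique. Their algorithm was a main demonstration for the Loihi processor (Davies et al., 2018) and was extended by Du et al. (2024), but we know of no proved rate for it. Hu et al. (2012) obtain a $1/t$ bound on the representation error of a related network. Moreno-Bote and Drugowitsch (2015) report $1/t$ scaling for (2), and Mancoo et al. (2020) relate spiking networks to linear and quadratic programs up to a discretization error.

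Our starting point is the complete hinge loss of Lizama (2020). There the hinge threshold is raised indefinitely while the step size stays fixed. The iterates are confined to a bounded region that travels along the optimal ray, non-support vectors drop out, and normalizing gives a margin error of order $1/t$.

A spiking network has the same form. Let $a_i$ be the columns of $A$ and put $z=\alpha AN$. Neuron $i$ fires when $\langle a_i,z\rangle\le tc_i-\theta_i$, and its spike adds $\alpha a_i$ to $z$. The network therefore runs gradient descent with step size $\alpha$ on

$$\sum_{i=1}^n\max\{tc_i-\theta_i-\langle a_i,z\rangle,\,0\}.\tag{4}$$

We follow Lizama's plan of a travelling trap, although we use none of that paper's theorems. Boundedness alone does not identify which solution of $Ax=b$ is selected. For that we build the trap from a convex potential that also accounts for the cost of every spike, with no discretization error accumulating over time.

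**Section 2** states the rates for quadratic programs, linear programs and basis pursuit, and outlines the argument.

**Section 3** treats larger spikes, synaptic filters, delays and leak.

**Section 4** discusses what remains open. Full proofs are in the appendices.

### 1.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. The matrix $A\in\mathbb R^{m\times n}$ has nonzero columns, scaled so that $\|a_i\|\le1$.

**Definition 1.1.** Fix a spike strength $\alpha>0$, thresholds $\theta\in\mathbb R^n$, a leak $\mu\ge0$ and a tolerance $\sigma\ge0$. A *run* consists of durations $\tau_k\ge0$ with $\rho_k:=1-\mu\tau_k\ge0$, spike vectors $s_k\in\{0,1\}^n$, and potentials

$$u_0=0,\qquad u_{k+1}=\rho_ku_k+\tau_kc-\alpha A^\top As_k,$$

subject to two rules:

- **(R1)** If $s_{k,i}=1$, then $u_{k,i}\ge\theta_i-\sigma$.
- **(R2)** If $s_{k,i}=0$ and $\tau_k>0$, then $u_{k,i}\le\theta_i+\sigma$.

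Starting from $t_0=0$ and $y_0=0$, set

$$t_{k+1}=\rho_kt_k+\tau_k,\qquad y_{k+1}=\rho_ky_k+\alpha s_k.$$

The *firing rate* is $x_k=y_k/t_k$, defined whenever $t_k>0$.

The basic case is $\mu=\sigma=0$. Then $t_k$ is the elapsed time and $y_k/\alpha$ counts spikes. A *clocked* network has constant $\tau_k>0$ and fires every neuron that is above threshold at each step. A continuous-time network is also a run: its spikes are steps of duration zero, and the intervals between spikes can be subdivided as finely as we like. Cascades of spikes may be resolved in any order.

**Definition 1.2.** Let $\gamma\in(0,1]$ be the least positive distance from a column of $A$ to the span of a set of columns, the empty set included. Put

$$K=(3/\gamma)^{\operatorname{rank}A}.$$

A *flat* is a nonempty intersection of some of the hyperplanes $H_i=\{w:\langle a_i,w\rangle=\theta_i\}$. We count $\mathbb R^m$ as a flat. Consider the pairs $(F,i)$ for which $\langle a_i,\cdot\rangle-\theta_i$ is a nonzero constant on the flat $F$. Let $\Delta$ be the least absolute value of these constants, with $\Delta=\infty$ if there are none. Put

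$$h_0=\frac{\min\{\Delta,1\}}{4K}.$$

Both minima are over finite sets of positive numbers, so $h_0>0$ for every $A$ and $\theta$. Neither $K$ nor $h_0$ depends on the input.

## 2 Firing Rate Convergence

This section gives the statements and a sketch of the argument. The proofs are in Appendix A. Two assumptions are in force throughout the paper.

**Assumption 2.1.** The set $X^*$ of minimizers of (2) is nonempty.

This always holds for least squares and for the Lasso.

**Assumption 2.2.** For the minimizer $x^*\in X^*$ under consideration, $\tau_k\|x^*\|_\infty\le\alpha/2$ for all $k$.

A clocked neuron cannot express a rate above $\alpha/\tau_k$, so a condition of this kind is needed. In continuous time it is no restriction.

### 2.1 The Moving Frame

Put $g=A^\top Ax^*-c$. The optimality conditions for (2) are $g\ge0$ and $g_ix_i^*=0$ for all $i$. The objective gap at $x$ equals $\frac12\|A(x-x^*)\|^2+\langle g,x\rangle$, and hence

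$$X^*=\{x\ge0:\ Ax=Ax^*,\ \langle g,x\rangle=0\}.\tag{5}$$

We compare the hinge iterate $Ay_k$ with the point $t_kAx^*$ on the optimal ray. Define

$$w_k=A(t_kx^*-y_k),\qquad d_k=\tau_kx^*-\alpha s_k.$$

**Lemma 2.1 (Moving Frame).** We have $w_0=0$ and

$$w_{k+1}=\rho_kw_k+Ad_k,\qquad A^\top w_k=u_k+t_kg.$$

Moreover $\tau_kx_i^*\le|d_{k,i}|\le\alpha$, so $\|Ad_k\|\le n\alpha$, and

$$d_{k,i}<0\ \Rightarrow\ \langle a_i,w_k\rangle\ge\theta_i-\sigma,\qquad d_{k,i}>0\ \Rightarrow\ \langle a_i,w_k\rangle\le\theta_i+\sigma.\tag{6}$$

Up to the tolerance, each term $d_{k,i}a_i$ therefore pushes $w_k$ towards the hyperplane $H_i$.

### 2.2 The Trapping Potential

The natural potential is $\frac12\|w\|^2$. It can incur an error of order $\alpha^2$ at every spike, because the step overshoots its hyperplane, and these errors add up. We alter the potential by a bounded amount so that its gradient lies exactly on $H_i$ whenever $w$ is close to $H_i$.

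**Lemma 2.2 (Trapping Potential).** Let $h>0$ satisfy $Kh<\Delta$. There is a convex function $\Psi:\mathbb R^m\to\mathbb R$ with the following properties.

1. For all $w$, $\ \frac12\|w\|^2\le\Psi(w)\le\frac12\|w\|^2+\frac12K^2h^2$.
2. At every $w$ there is a subgradient $p$ with $\|p-w\|\le Kh$ such that, for all $i$,
$$\langle a_i,w\rangle\ge\theta_i-h\ \Rightarrow\ \langle a_i,p\rangle\ge\theta_i,\qquad\langle a_i,w\rangle\le\theta_i+h\ \Rightarrow\ \langle a_i,p\rangle\le\theta_i.$$
3. If $\theta=\mathbf 1$ and $Kh\le1$, then $\Psi(0)=0$.

The construction gives each flat a radius that grows with its codimension. Such hierarchies are known from work on polyhedral reflection maps (Dupuis and Ishii, 1991; Desch and Turi, 1999). The idea of replacing the state by a nearby point on the threshold hyperplanes appears in the ideal coupling of Chou et al. (2019). What matters here is that the replacement is a subgradient of one convex function, so the resulting inequalities telescope.

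### 2.3 Main Results

We first apply Lemma 2.2 to the hyperplanes through the origin and absorb the thresholds into $h$. A sublevel set of $\Psi$ then traps $w_k$.

**Theorem 2.1 (Quadratic Programs).** Put $h=\|\theta\|_\infty+\sigma+n\alpha$. For every spike strength and every run,

$$\|A(x_k-x^*)\|\le\frac{Kh}{t_k}.$$

A neuron with $g_i>0$ does not fire at any step with $t_k>2Kh/g_i$. If $\mu=0$ and $t_k\to\infty$, then $\operatorname{dist}(x_k,X^*)=O(1/t_k)$.

Given Lemma 2.1, the boundedness of $w_k$ is a variant of the perceptron cycling theorem (Block and Levin, 1970; see also Amaldi and Hauser, 2005, and Harks, 2026).

The next two theorems need more than boundedness, and they use the hyperplanes $H_i$ themselves. For small spikes and no leak, Lemmas 2.1 and 2.2 give

$$\Psi(w_{k+1})-\Psi(w_k)\le\tau_k\langle\theta,x^*\rangle-\alpha\langle\theta,s_k\rangle.$$

The potential is thus supplied at the rate $\langle\theta,x^*\rangle$, and each spike of neuron $i$ uses up at least $\alpha\theta_i$ of it.

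**Theorem 2.2 (Implicit Bias).** Let $\mu=0$ and $\sigma+n\alpha\le h_0$. Let $X^*_\theta$ be the set of minimizers of $\langle\theta,x\rangle$ over $X^*$, and suppose $x^*\in X^*_\theta$. Then

$$\langle\theta,x_k\rangle\le\langle\theta,x^*\rangle+\frac1{32\,t_k}.$$

If $t_k\to\infty$, then $\operatorname{dist}(x_k,X_\theta^*)=O(1/t_k)$.

With $c=A^\top b$, this applies to every solvable linear program $\min\{\langle\theta,x\rangle:Ax=b,\ x\ge0\}$. The thresholds serve as the cost vector, and the error tends to zero at a fixed spike strength.

By the *basis pursuit setting* we mean that $\mu=0$, $\theta=\mathbf 1$, $c=A^\top b$ with $b\ne0$, and $x^*$ solves (3). The dual of (3) is

$$\max\{\langle b,v\rangle:\ A^\top v\le\mathbf 1\}.$$

Let $R$ be the least norm of a dual solution.

**Theorem 2.3 (Basis Pursuit Rate).** In the basis pursuit setting, let $\sigma+n\alpha\le h_0$. Every run has the following properties.

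1. Whenever $t_k>0$,
$$\|x_k\|_1\le\mathrm{OPT}\qquad\text{and}\qquad\|Ax_k-b\|\le\frac{2R}{t_k}.$$
The distance from $x_k$ to the solution set of (3) is at most $C_AR/t_k$, where $C_A$ depends only on $A$.
2. A neuron whose rate is zero in every solution of (3) fires only finitely often.
3. For all steps $k$ outside a set of finite total duration,
$$\|Ax_{k+1}-b\|\ge\frac{R}{2t_{k+1}}.$$

For a clocked network, the exceptional set in part 3 is finite. Hence, on every instance, the time needed to keep the relative residual below $\epsilon$ is $\Theta\big(R/(\epsilon\|b\|)\big)$ as $\epsilon\to0$, with absolute constants.

Signed basis pursuit, as studied by Chou et al. (2019), uses one neuron for each of $a_i$ and $-a_i$. In that case $R$ is at most $\sqrt n$ divided by the least nonzero singular value of $A$. Indeed, the least dual solution lies in the range of $A$ and satisfies $\|A^\top v\|_\infty\le1$.

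## 3 Larger Spikes and Other Networks

### 3.1 Larger Spikes

The level $h_0$ works for all inputs and all accuracies at once, but it is exponentially small in the rank. Fixing either the accuracy or the input allows much larger spikes. The proofs are in Appendix B.

**Proposition 3.1 (Fixed Accuracy).** In the basis pursuit setting, let $\sigma=0$, $0<\epsilon\le1$ and $\alpha\le\epsilon/\|A\|^2$. Whenever $t_k\ge R/(\epsilon\|b\|)$,

$$\|x_k\|_1\le(1+2\epsilon)\,\mathrm{OPT},\qquad\|Ax_k-b\|\le4\epsilon\|b\|.$$

The proof is a primal averaging calculation of the kind used for dual subgradient methods (Nedić and Ozdaglar, 2009).

**Proposition 3.2 (Fixed Input).** In the basis pursuit setting, let $\sigma=0$. Let $S$ be the support of $x^*$, let $\xi=\min_{i\in S}x_i^*$, and let $\nu$ be the least nonzero singular value of the submatrix $A_S$. Suppose a dual solution $v$ satisfies $\langle a_j,v\rangle\le1-\eta$ for all $j\notin S$, where $0<\eta\le1$. If

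$$\alpha\le\frac{\eta}{8\big(n+\|A\|^2\,\mathrm{OPT}/(\xi\nu)\big)},$$

then

$$\|Ax_k-b\|\le\frac{3\|v\|}{t_k},\qquad\sum_{j\notin S}x_{k,j}\le\frac{4\|v\|^2}{\eta\,t_k}.$$

In particular, the distance from $x_k$ to the solution set of (3) is $O(1/t_k)$.

Some restriction on the spike strength is unavoidable. The next result also shows that the linear dependence on $\epsilon$ in Proposition 3.1 cannot be improved.

**Proposition 3.3 (No Universal Spike Strength).** For every $\alpha\in(0,1]$ there is a basis pursuit instance with $A\in\mathbb R^{2\times3}$ on which the continuous-time network satisfies

$$\lim_{t\to\infty}\|x(t)\|_1\ge(1+\alpha/48)\,\mathrm{OPT}.$$

### 3.2 Filters, Delays and Leak

**The spiking Lasso network.** In the network of Tang et al. (2017), the columns have unit norm and non-negative inner products, $\alpha=1$, and $c=A^\top b-\lambda\mathbf 1$. Let $f_j(t)=\sum e^{-(t-t')}$, summed over the spike times $t'\le t$ of neuron $j$. The voltage starts at zero, obeys

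$$\dot V_i=c_i-\sum_{j\ne i}\langle a_i,a_j\rangle f_j,$$

and is reset from $1$ to $0$ at each spike. Since $\int_0^tf_j=N_j(t)-f_j(t)$, we have

$$V_i=u_i+\sum_{j\ne i}\langle a_i,a_j\rangle f_j,$$

with $u$ as in (1).

Put $B=\max\{1,\|c\|_\infty\}$. Because $\dot V_j\le B$, the spikes of one neuron are at least $1/B$ apart. Thus $f_j\le(1-e^{-1/B})^{-1}\le1+B$. The network is therefore a run with $\theta=\mathbf 1$ and $\sigma=n(1+B)$. By Theorem 2.1, its firing rates approach the Lasso solution set at rate $O(1/t)$, whether or not the solution is unique.

**Delays.** Consider a clocked network without leak. Suppose each synapse delivers the charge of a spike according to a fixed distribution of delays, with mean at most $D$ steps. The undelivered charge at one synapse is at most $\alpha D$ in absolute value, so the network is a run with $\sigma=n\alpha D$. Theorem 2.1 applies to any mixture of excitatory and inhibitory connections. Theorems 2.2 and 2.3 apply when $n\alpha(1+D)\le h_0$.

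**Leak.** For $\mu>0$, a spike-free interval of length $\ell$ is a step with $\tau=(1-e^{-\mu\ell})/\mu$. Then $x_k$ is the exponentially filtered firing rate, and $t_k$ tends to the membrane time constant $1/\mu$. Theorem 2.1 gives

$$\limsup_k\|A(x_k-x^*)\|\le Kh\mu.$$

So the prediction of Barrett et al. (2013) holds for leaky networks with an error that does not grow with the input.

## 4 Discussion

Reading a spiking network as descent on a rising hinge loss gives its basis pursuit rate on every instance, up to a factor of four, for small enough spikes. The same argument gives $O(1/t)$ rates for linear programs and the Lasso. We close with three directions for further work.

**Size of the Constants.** The two inequalities displayed in Theorem 2.3(1) do not involve $K$, but Theorem 2.1 and the level $h_0$ do. We do not claim that $h_0/n$ is as large as the spike strength allowed by Chou et al. (2019) on the matrices they cover. We do not know whether exponential dependence on the rank is necessary for bounds that hold uniformly over inputs.

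**Changing Inputs.** The proof that $\|x_k\|_1\le\mathrm{OPT}$ allows $x^*$ to change at each step. For feasible inputs $b_k$ whose solutions satisfy Assumption 2.2, it gives $\|y_k\|_1\le\sum_{j<k}\tau_j\,\mathrm{OPT}(b_j)$. It would be interesting to compare the network with an encoder that knows the future input.

**Multiple Solutions.** Our results bound the distance to a solution set. They do not decide whether the firing rates always converge to a single point of it.

## A Omitted Proofs from Section 2

Besides linear programming duality, we use two classical results.

- *Hoffman (1952).* For every matrix $M$ there is a constant $C$ such that, whenever $P=\{x:Mx\le e\}$ is nonempty, $\operatorname{dist}(x,P)\le C\|(Mx-e)_+\|$ for all $x$.
- *Goldman and Tucker (1956).* If (3) is feasible, it has a solution $x$ and a dual solution $v$ with $x_i+(1-\langle a_i,v\rangle)>0$ for all $i$.

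**Proof of Lemma 2.1.** The recursion for $w_k$ follows from those for $t_k$ and $y_k$. By induction, $u_k=t_kc-A^\top Ay_k$. Since $A^\top Ax^*=c+g$, this gives $A^\top w_k=u_k+t_kg$.

If $s_{k,i}=0$, then $d_{k,i}=\tau_kx_i^*\in[0,\alpha/2]$. If $s_{k,i}=1$, then $d_{k,i}\in[-\alpha,-\alpha/2]$. In both cases $\tau_kx_i^*\le|d_{k,i}|\le\alpha$.

Suppose $d_{k,i}<0$. Then $s_{k,i}=1$, so (R1) and $g_i\ge0$ give $\langle a_i,w_k\rangle\ge u_{k,i}\ge\theta_i-\sigma$.

Suppose $d_{k,i}>0$. Then $s_{k,i}=0$, $\tau_k>0$ and $x_i^*>0$. Hence $g_i=0$, and (R2) gives $\langle a_i,w_k\rangle=u_{k,i}\le\theta_i+\sigma$. ∎

**Proof of Lemma 2.2.** Define radii by

$$r_0=0,\qquad r_{j+1}=2(r_j+h)/\gamma.$$

Then $r_{j+1}+h\le3(r_j+h)/\gamma$, so $r_j+h\le Kh$ for all $j\le\operatorname{rank}A$. Every flat has codimension at most $\operatorname{rank}A$. Taking maxima over all flats $F$, set

$$\begin{aligned}\Psi(w)&=\tfrac12\|w\|^2+\tfrac12\max_F\Big(r_{\operatorname{codim}F}^2-\operatorname{dist}(w,F)^2\Big)\\&=\max_F\ \max_{q\in F}\Big(\langle q,w\rangle-\tfrac12\|q\|^2+\tfrac12r_{\operatorname{codim}F}^2\Big).\end{aligned}$$

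The second expression shows that $\Psi$ is convex. In the first expression the flat $\mathbb R^m$ contributes $0$ to the maximum, and no flat contributes more than $K^2h^2$. This proves property 1.

If $\theta=\mathbf 1$, every flat other than $\mathbb R^m$ has distance at least $1$ from the origin. When $Kh\le1$, the maximum at $w=0$ is therefore $0$. This proves property 3.

For property 2, fix $w$. Let $F$ attain the maximum, let $j$ be its codimension, and let $p$ be the projection of $w$ onto $F$. The pair $(F,p)$ attains the maximum in the second expression, so $p$ is a subgradient at $w$. Comparing $F$ with $\mathbb R^m$ gives $\|p-w\|\le r_j\le Kh$.

We claim that for each $i$,

$$\langle a_i,p\rangle=\theta_i\qquad\text{or}\qquad|\langle a_i,p\rangle-\theta_i|>r_j+h.\tag{7}$$

Write $F=\bigcap_{l\in J}H_l$, and let $a'$ be the component of $a_i$ orthogonal to $\operatorname{span}\{a_l:l\in J\}$.

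If $a'=0$, then $\langle a_i,\cdot\rangle-\theta_i$ is constant on $F$. The constant is either zero or has absolute value at least $\Delta>Kh\ge r_j+h$.

If $a'\ne0$, then $\|a'\|\ge\gamma$, and $F'=F\cap H_i$ is a flat of codimension $j+1$. By Pythagoras,

$$\operatorname{dist}(w,F')^2=\operatorname{dist}(w,F)^2+\frac{(\langle a_i,p\rangle-\theta_i)^2}{\|a'\|^2}.$$

Since $F$ attains the maximum, it follows that

$$(\langle a_i,p\rangle-\theta_i)^2\ge\gamma^2\big(r_{j+1}^2-r_j^2\big)\ge3(r_j+h)^2.$$

This proves (7).

Finally, $|\langle a_i,p-w\rangle|\le r_j$. By (7), $\langle a_i,p\rangle<\theta_i$ therefore forces $\langle a_i,w\rangle<\theta_i-h$. Likewise, $\langle a_i,p\rangle>\theta_i$ forces $\langle a_i,w\rangle>\theta_i+h$. These are the contrapositives of the two implications in property 2. ∎

**Proof of Theorem 2.1.** Apply Lemma 2.2 with the stated $h$ and with the threshold vector $0$ in place of $\theta$. All flats then contain the origin, so $\Delta=\infty$ and the hypothesis of the lemma holds.

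Let $p$ be the subgradient at $w_{k+1}$ given by the lemma. If $d_{k,i}<0$, then (6) gives $\langle a_i,w_k\rangle\ge-\|\theta\|_\infty-\sigma$. Since $\rho_k\in[0,1]$ and $\|Ad_k\|\le n\alpha$, we get $\langle a_i,w_{k+1}\rangle\ge-h$, and hence $\langle a_i,p\rangle\ge0$. In the same way, $d_{k,i}>0$ implies $\langle a_i,p\rangle\le0$. Thus $\langle p,Ad_k\rangle\le0$, and convexity gives

$$\Psi(w_{k+1})\le\Psi(\rho_kw_k)+\langle p,Ad_k\rangle\le\max\{\Psi(w_k),\Psi(0)\}.$$

By induction and property 1,

$$\tfrac12\|w_k\|^2\le\Psi(w_k)\le\Psi(0)\le\tfrac12K^2h^2.$$

As $w_k=t_kA(x^*-x_k)$, this is the first claim.

If neuron $i$ fires at step $k$, then Lemma 2.1 and (R1) give

$$t_kg_i=\langle a_i,w_k\rangle-u_{k,i}\le Kh+h\le2Kh.$$

This is the second claim.

If $\mu=0$ and $t_k\to\infty$, the second claim shows that $\langle g,y_k\rangle$ is eventually constant. So $x_k\ge0$ violates each equation in (5) by $O(1/t_k)$, and Hoffman's bound gives the last claim. ∎

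**Proof of Theorem 2.2.** Apply Lemma 2.2 with the true thresholds $\theta$ and with $h=\sigma+n\alpha$. This is allowed because $Kh\le\min\{\Delta,1\}/4$. Let $p_k$ be the subgradient at $w_k$ given by the lemma.

If $d_{k,i}<0$, then (6) and $\|w_{k+1}-w_k\|\le n\alpha$ give $\langle a_i,w_{k+1}\rangle\ge\theta_i-h$. Hence $\langle a_i,p_{k+1}\rangle\ge\theta_i$. Symmetrically, $d_{k,i}>0$ implies $\langle a_i,p_{k+1}\rangle\le\theta_i$. Define

$$D_k=\sum_i|d_{k,i}|\,\big|\langle a_i,p_{k+1}\rangle-\theta_i\big|\ge0.$$

The subgradient inequality and these sign relations give

$$\Psi(w_{k+1})-\Psi(w_k)\le\langle p_{k+1},Ad_k\rangle=\langle\theta,d_k\rangle-D_k.$$

Summing over the steps and using property 1, we obtain

$$\tfrac12\|w_k\|^2+\sum_{j<k}D_j\le\Psi(0)+\langle\theta,\,t_kx^*-y_k\rangle.\tag{8}$$

The left side is non-negative, and $\Psi(0)\le K^2h^2/2\le1/32$. Dividing by $t_k$ proves the stated inequality.

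The set $X_\theta^*$ is described by (5) together with $\langle\theta,x\rangle\le\langle\theta,x^*\rangle$. By the inequality just proved and the proof of Theorem 2.1, $x_k$ violates each of these constraints by $O(1/t_k)$. Hoffman's bound completes the proof. ∎

**Proof of Theorem 2.3.** We keep the notation of the previous proof. Here $g=0$, $u_k=A^\top w_k$ and $w_k=t_kb-Ay_k$. Property 3 of Lemma 2.2 gives $\Psi(0)=0$.

Let $v$ be any dual solution. Since $\langle\mathbf 1,x^*\rangle=\langle b,v\rangle$,

$$\langle\mathbf 1,\,t_kx^*-y_k\rangle=\langle w_k,v\rangle-\sum_iy_{k,i}\big(1-\langle a_i,v\rangle\big).\tag{9}$$

Substituting this into (8) and completing the square gives

$$\tfrac12\|w_k-v\|^2+\sum_iy_{k,i}\big(1-\langle a_i,v\rangle\big)+\sum_{j<k}D_j\le\tfrac12\|v\|^2.\tag{10}$$

Every term on the left is non-negative.

*Part 1.* Inequality (8) with $\Psi(0)=0$ gives $\|x_k\|_1\le\mathrm{OPT}$. Inequality (10) with $\|v\|=R$ gives $\|w_k\|\le2R$, which is the residual bound. The distance bound follows from Hoffman's bound for the system $x\ge0$, $Ax=b$, $\langle\mathbf 1,x\rangle\le\mathrm{OPT}$, whose matrix depends only on $A$.

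*Part 2.* Suppose coordinate $i$ vanishes in every solution of (3). By the theorem of Goldman and Tucker, some dual solution has $\langle a_i,v\rangle<1$. For this $v$, inequality (10) bounds $y_{k,i}$ uniformly in $k$.

*Part 3.* Let $S$ be the support of $x^*$, which is nonempty because $b\ne0$. Let $\xi=\min_{i\in S}x_i^*$, and put

$$\phi(p)=\sum_{i\in S}\big|\langle a_i,p\rangle-1\big|+\sum_{i\notin S}\big(\langle a_i,p\rangle-1\big)_+.$$

By complementary slackness, the zeros of $\phi$ are exactly the dual solutions. In particular $R\ge1$, since $\|a_i\|\le1$. By compactness, $\phi\ge\phi_0>0$ on the closed ball of radius $3R/4$ about the origin.

We claim that $D_k\ge\tau_k\xi\,\phi(p_{k+1})$. We may assume $\tau_k>0$. For $i\in S$, Lemma 2.1 gives $|d_{k,i}|\ge\tau_k\xi$. Now let $i\notin S$ satisfy $\langle a_i,p_{k+1}\rangle>1$. Property 2 gives $\langle a_i,w_{k+1}\rangle>1+h$, so $u_{k,i}>1+\sigma$. By (R2) the neuron fires, and $|d_{k,i}|=\alpha\ge\tau_k\xi$. This proves the claim.

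By (10), $\sum_kD_k\le R^2/2$. The steps with $\|p_{k+1}\|\le3R/4$ therefore have total duration at most $R^2/(2\xi\phi_0)$. At every other step,

$$\|w_{k+1}\|\ge\tfrac34R-Kh\ge\tfrac34R-\tfrac14\ge\tfrac12R.\qquad∎$$

## B Omitted Proofs from Section 3

In the first two proofs $\sigma=0$ and $u_k=A^\top w_k$. Lemma 2.1 then gives

$$d_{k,i}(u_{k,i}-1)\le0,\qquad\|Ad_k\|^2\le\alpha\|A\|^2\|d_k\|_1.\tag{11}$$

**Proof of Proposition 3.1.** By (11),

$$\tfrac12\|w_{k+1}\|^2-\tfrac12\|w_k\|^2=\langle u_k,d_k\rangle+\tfrac12\|Ad_k\|^2\le\langle\mathbf 1,d_k\rangle+\tfrac\epsilon2\|d_k\|_1.$$

Since $\|d_k\|_1\le\tau_k\mathrm{OPT}+\alpha\|s_k\|_1$, summing gives

$$\tfrac12\|w_k\|^2\le t_k\big(\mathrm{OPT}-\|x_k\|_1\big)+\tfrac\epsilon2\,t_k\big(\mathrm{OPT}+\|x_k\|_1\big).\tag{12}$$

The left side is non-negative, so

$$\|x_k\|_1\le\frac{1+\epsilon/2}{1-\epsilon/2}\,\mathrm{OPT}\le(1+2\epsilon)\,\mathrm{OPT}\le3\,\mathrm{OPT}.$$

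The identity (9) holds for every spike strength. It bounds the first term on the right of (12) by $R\|w_k\|$. Duality gives $\mathrm{OPT}\le R\|b\|$. Hence

$$\|w_k\|^2\le2R\|w_k\|+4\epsilon t_kR\|b\|,$$

and so $\|w_k\|\le2R+2\sqrt{\epsilon t_kR\|b\|}$. For $t_k\ge R/(\epsilon\|b\|)$, dividing by $t_k$ gives the residual bound. ∎

**Proof of Proposition 3.2.** Put

$$\epsilon=\alpha\|A\|^2,\qquad r=\frac{2\epsilon\,\mathrm{OPT}}{\xi\nu}+n\alpha.$$

The hypothesis says that $r+n\alpha\le\eta/4$. It also implies $\epsilon\le1$, because $\mathrm{OPT}\ge\xi|S|$ and $\nu\le\sqrt{|S|}$.

Let $e_k=w_k-(1-\epsilon/2)v$. Let $\Pi$ be the orthogonal projection onto the span of the columns in $S$, and let $\Pi^\perp=I-\Pi$. Let $n_k$ be the number of neurons outside $S$ that fire at step $k$. For $i\in S$, and for each $j\notin S$ that fires,

$$\langle a_i,e_k\rangle=u_{k,i}-1+\tfrac\epsilon2,\qquad\langle a_j,e_k\rangle\ge1-\big(1-\tfrac\epsilon2\big)(1-\eta)\ge\tfrac\epsilon2+\tfrac\eta2.\tag{13}$$

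By (11), the increase of $\frac12\|e_k\|^2$ in one step is at most

$$\sum_i\Big(d_{k,i}\langle a_i,e_k\rangle+\tfrac\epsilon2|d_{k,i}|\Big).$$

For $i\in S$, the summand equals $-|d_{k,i}|\,|u_{k,i}-1|+\epsilon(d_{k,i})_+$. Since $(d_{k,i})_+\le\tau_kx_i^*\le|d_{k,i}|$, it is at most $\tau_kx_i^*\big(2\epsilon-|\langle a_i,e_k\rangle|\big)$. For a firing neuron outside $S$, the summand is at most $-\alpha\eta/2$. The remaining summands vanish. Using $\sum_{i\in S}x_i^*|\langle a_i,e_k\rangle|\ge\xi\nu\|\Pi e_k\|$, we get

$$\tfrac12\|e_{k+1}\|^2-\tfrac12\|e_k\|^2\le\tau_k\big(2\epsilon\,\mathrm{OPT}-\xi\nu\|\Pi e_k\|\big)-\tfrac12\alpha\eta\,n_k.\tag{14}$$

Only spikes outside $S$ change $\Pi^\perp e_k$, and the change has squared norm at most $\epsilon\alpha n_k$. By (13), each such spike has $\langle a_j,\Pi^\perp e_k\rangle\ge\epsilon/2+\eta/2-\|\Pi e_k\|$. Therefore

$$\tfrac12\|\Pi^\perp e_{k+1}\|^2-\tfrac12\|\Pi^\perp e_k\|^2\le-\alpha n_k\big(\tfrac\eta2-\|\Pi e_k\|\big).\tag{15}$$

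Now consider the potential

$$G_k=\tfrac12\|\Pi^\perp e_k\|^2+\tfrac12\max\{\|\Pi e_k\|,\,r\}^2.$$

If $\|\Pi e_{k+1}\|\ge r$, then $\|\Pi e_k\|\ge r-n\alpha$, and (14) gives

$$G_{k+1}=\tfrac12\|e_{k+1}\|^2\le G_k-\tfrac12\alpha\eta\,n_k.$$

Otherwise $\|\Pi e_k\|\le r+n\alpha\le\eta/4$, and (15) gives

$$G_{k+1}=\tfrac12\|\Pi^\perp e_{k+1}\|^2+\tfrac12r^2\le G_k-\tfrac14\alpha\eta\,n_k.$$

Since $\|v\|\ge1\ge r$, we have $G_0\le\|v\|^2$. Summing yields

$$\tfrac12\|e_k\|^2+\tfrac\eta4\sum_{j\notin S}y_{k,j}\le\|v\|^2.$$

This bounds the rates outside $S$ and gives $\|w_k\|\le(1+\sqrt2)\|v\|\le3\|v\|$.

By complementary slackness with $v$, the solutions of (3) are exactly the feasible points supported in $S$. Hoffman's bound gives the last claim. ∎

**Proof of Proposition 3.3.** Choose $\beta$ so that $1/\beta$ is the least element of $\mathbb Z+\frac12$ that is at least $1/\alpha$. Then $\alpha/2\le\beta\le\alpha$. Put $\ell=\sqrt{\beta/\alpha}$ and

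$$a_1=(\ell,0),\qquad a_2=(0,\ell),\qquad a_3=\frac{a_1+2a_2}{3-\beta/8},\qquad b=\frac{a_1+2a_2}{\ell^2}.$$

All three columns have norm at most $1$. Using the third column alone shows that $\mathrm{OPT}\le(3-\beta/8)/\ell^2$.

As long as neuron 3 is silent, $u_1=t-\beta N_1$ and $u_2=2t-\beta N_2$. Neuron 1 then fires only at times in $\beta(\mathbb Z+\frac12)$, and neuron 2 only at times in $\beta(\frac12\mathbb Z+\frac14)$. These two sets are at distance $\beta/4$ from each other.

At any moment, the waiting times until the next spikes of the two neurons are $1-u_1$ and $(1-u_2)/2$. Both are non-negative, and one of them is at least $\beta/4$. Hence $u_1+2u_2\le3-\beta/4$, and

$$u_3=\frac{u_1+2u_2}{3-\beta/8}\le\frac{3-\beta/4}{3-\beta/8}<1.$$

So neuron 3 never fires, and $\|x(t)\|_1\to3\alpha/\beta=3/\ell^2$. The ratio of this limit to $\mathrm{OPT}$ is at least $1/(1-\beta/24)\ge1+\alpha/48$. ∎
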